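# Stein Point Markov Chain Monte Carlo via Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Point Markov chain Monte Carlo (SP-MCMC) approximates a probability measure by repeatedly running a Markov chain and keeping the state that gives the smallest kernel Stein discrepancy. This paper gives a short proof of the convergence theorem of Chen et al. (2019), by coupling the last state of each chain with an exact draw from the target. The published statement needs one correction: it ignores where the chains start, and we show that it is false as printed. We prove it for every initialisation rule, with one additional term that vanishes when the chains start in the sublevel sets already appearing in the statement. Reversibility is not needed.

## 1 Introduction

We study the approximation of a probability measure $P$ on $\mathbb R^d$ by an empirical measure $\frac1n\sum_{i=1}^n\delta_{x_i}$, with error measured by a kernel Stein discrepancy (KSD). Several methods choose the points greedily, and they have been analysed as follows:

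- **Stein Points.** Chen et al. (2018) search all of $\mathbb R^d$ for each new point and obtain a squared KSD of order $\log(n)/n$.

- **SP-MCMC.** Chen et al. (2019) search along a Markov chain that is restarted at every iteration. Their main result, Theorem 2, is our subject. Its proof combines a greedy approximation bound over convex hulls, truncated kernel mean embeddings, a size-biased tail estimate and a bound on all pairwise correlations along each chain. Hawkins et al. (2022) build on this analysis, and Liu et al. (2026) report the result.

- **Finite candidate sets.** Riabiz et al. (2022) select from one long chain and compare the output with the best weighting of that chain, under moment bounds along its path. Teymur et al. (2021) and Pronzato (2021) study related algorithms, including versions with new random candidates at each iteration. These candidates do not depend on the points already selected.

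We compare SP-MCMC directly with independent sampling. The contributions are these:

- A coupling argument shows that the root mean square KSD is at most that of independent sampling plus an explicit mixing error (Theorem 2(a)).

- The bound of Chen et al. follows under their hypotheses, less reversibility, with an added term for chains that start far away (Theorem 2(b)). Corollary 1 gives cases in which this term can be omitted.

- The printed bound is false without a correction, even when each chain starts from the last selected point (Proposition 1).

The two underlying ideas are classical. Bounding a greedy choice by a random one belongs to the Maurey–Jones–Barron approach to Hilbert space approximation (Pisier, 1981; Jones, 1992; Barron, 1993). Replacing dependent variables by independent ones is a standard use of coupling (Berbee, 1979; Lindvall, 1992). We know of no earlier analysis of SP-MCMC along these lines.

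Section 2 recalls the algorithm and its published guarantee. Section 3 describes the method of proof, Section 4 states the results and Section 5 concludes. All proofs are in Appendix A, and the main theorem needs only Appendix A.2.

## 2 Background

Section 2.1 fixes notation for KSD, and Section 2.2 recalls SP-MCMC.

### 2.1 Kernel Stein Discrepancy

Throughout, $k_0$ is a measurable reproducing kernel on $\mathbb R^d$ with $\int k_0(x,\cdot)\,\mathrm dP(x)\equiv0$, and $\|\cdot\|$ is the norm of its Hilbert space. The usual example (Oates et al., 2017) is built from a base kernel $k$ and the score $b=\nabla\log p$ of the density $p$ of $P$:

$$
k_0(x,x')=\nabla_x\cdot\nabla_{x'}k+\langle\nabla_xk,b(x')\rangle+\langle\nabla_{x'}k,b(x)\rangle+k\,\langle b(x),b(x')\rangle. \tag{1}
$$

Write

$$
r(x):=\|k_0(x,\cdot)\|=k_0(x,x)^{1/2},\qquad f_j:=\sum_{i=1}^jk_0(x_i,\cdot).
$$

The KSD of $\{x_i\}_{i=1}^n$ is $D_n:=\|f_n\|/n$.

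### 2.2 SP-MCMC

Fix $x_1\in\mathbb R^d$, chain lengths $(m_j)_{j=1}^n$ and a $P$-invariant transition kernel $T$. For $j=2,\dots,n$:

1. A rule `crit` chooses a starting point $y_j$, using the past and possibly extra randomness.
2. A Markov chain $Y_{j,1}=y_j,Y_{j,2},\dots,Y_{j,m_j}$ is run with kernel $T$.
3. The new point $x_j$ minimises $\|f_{j-1}+k_0(x,\cdot)\|$ over the states $x$ of this chain.

This indexing follows Chen et al. (2019, Sec. 5). For an implementation that discards its initial state, Theorem 2 applies with $y_j$ equal to the first retained state.

We call `crit` an *index rule* if $y_j\in\{x_1,\dots,x_{j-1}\}$. The rules `LAST`, `RAND` and `INFL` of Chen et al. are index rules, and `LAST` takes $y_j=x_{j-1}$.

For $V:\mathbb R^d\to[1,\infty)$, the kernel $T$ is *$V$-uniformly ergodic* if there are $R\ge1$ and $\rho\in(0,1)$ such that

$$
\sup_{|g|\le V}\Big|\int g\,\mathrm d\big(T^l(y,\cdot)-P\big)\Big|\le RV(y)\rho^l\qquad\text{for all }y\in\mathbb R^d,\ l\ge1. \tag{2}
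$$

Write $a\wedge a'=\min\{a,a'\}$. For $\gamma>0$, and with $\sup\emptyset=0$, set

$$
V_\pm(s):=\sup_{x:\,r(x)\le s}r(x)V(x)^{\pm1},\qquad S_j:=\sqrt{2\log(n\wedge m_j)/\gamma}.
$$

Theorem 2 of Chen et al. (2019) assumes that $T$ is reversible, that (2) holds, and that $\mathbb E[e^{\gamma k_0(Z,Z)}]<\infty$ for $Z\sim P$. It asserts, for any `crit`, that

$$
\mathbb E[D_n^2]\le\frac Cn\sum_{j=1}^n\left(\frac{S_j^2}{n}+\frac{V_+(S_j)V_-(S_j)}{m_j}\right). \tag{3}
$$

## 3 Methodology

For $Z\sim P$, put $\sigma:=\mathbb E[r(Z)^2]^{1/2}$ and $\tau:=\mathbb E[r(Z)^4]^{1/4}$. Let $f$ be a fixed finite sum of functions $k_0(x_i,\cdot)$. Then $\mathbb E[f(Z)]=0$, so expanding the square gives

$$
\mathbb E\|f+k_0(Z,\cdot)\|^2=\|f\|^2+\sigma^2. \tag{4}
$$

One exact draw per iteration therefore suffices for the Monte Carlo rate. There is no need to show that each sample path approximates $P$.

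The last state of a chain is nearly an exact draw. By (2), given the past and $y_j$, the total variation distance between its law and $P$ is at most

$$
\varepsilon_j:=1\wedge RV(y_j)\rho^{m_j-1}.
$$

To use this we need the *maximal coupling* (Lindvall, 1992, Ch. I): for probability measures $\mu,\nu$ on $\mathbb R^d$, there are $Y\sim\mu$ and $Z\sim\nu$ with $\mathbb P(Y\ne Z)=\sup_A|\mu(A)-\nu(A)|$.

When the coupling succeeds, we compare the greedy choice with the last state of the chain. When it fails, we compare with the first state.

## 4 Theoretical Results

Constants $C$ may change from line to line. They may depend on $k_0,P,T,V,R,\rho,\gamma$ and $x_1$, but never on $n$, $(m_j)$ or `crit`.

We begin with the idealised case, which covers both independent candidates and stationary chains.

**Theorem 1 (Exact Initialisation).** *Suppose that $\sigma<\infty$ and that each $y_j$ has law $P$ and is independent of $x_1,\dots,x_{j-1}$. Then*

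$$
\mathbb E[D_n^2]\le\frac{r(x_1)^2+(n-1)\sigma^2}{n^2}.
$$

The proof is in Appendix A.1. Compared with Theorem 1 of Chen et al. (2019), the logarithm, the exponential moment and the dependence on $m_j$ have disappeared.

The main result is proved in Appendix A.2.

**Theorem 2 (Convergence of SP-MCMC).** *Let $T$ satisfy (2), and let `crit` be arbitrary.*

*(a) Suppose that $\tau<\infty$, and put $e_j:=\min\{r(y_j),\ \varepsilon_j^{1/4}(r(y_j)+\tau)\}$. Then*

$$
\mathbb E[D_n^2]^{1/2}\le\frac{\sqrt{r(x_1)^2+(n-1)\sigma^2}}{n}+\frac1n\sum_{j=2}^n\mathbb E[e_j^2]^{1/2}. \tag{5}
$$

*(b) Suppose that $\mathbb E[e^{\gamma k_0(Z,Z)}]<\infty$ and that $n\wedge m_j\ge2$ for all $j$. Then*

$$
\mathbb E[D_n^2]\le\frac Cn\sum_{j=1}^n\left(\frac{S_j^2}{n}+\frac{V_+(S_j)V_-(S_j)}{m_j}+\Delta_j\right), \tag{6}
$$

*where $\Delta_1:=0$ and $\Delta_j:=\mathbb E\big[r(y_j)^2\,\varepsilon_j^{1/2}\,\mathbb I[r(y_j)>S_j]\big]$ for $j\ge2$.*

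The degenerate case $n\wedge m_j=1$, in which $S_j=0$, is covered by Remark 1 after the proof.

The term $\Delta_j$ counts only starting points outside the set that defines $V_\pm(S_j)$. It can often be omitted, as shown in Appendix A.3.

**Corollary 1 (The Bound as Printed).** *Under the hypotheses of Theorem 2(b), there are constants $n_0$ and $K$ such that (3) holds in each of the following cases:*

1. *$r(y_j)\le S_j$ almost surely for all $j\ge2$.*
2. *$\mathbb E[r(y_j)^2V(y_j)^{1/2}]\le M$ and $n\wedge m_j\ge n_0$ for all $j\ge2$. Here $C$ also depends on $M$.*
3. *`crit` is an index rule, $\int V\,\mathrm dP<\infty$, and $(m_j)$ is non-decreasing with $m_j\ge Kj$. In this case $\mathbb E[D_n^2]\le C/n$.*

If $k_0$ is bounded, case 1 applies to every rule once all the $n\wedge m_j$ are large enough.

The original proof needs control of $y_j$ in two places. Its Appendix A.1 minimises over the candidates with $r\le S_j$, although there may be none. Its Appendix A.2 applies (2) uniformly in the initial state, which loses the factor $V(y_j)$. The next result, proved in Appendix A.4, shows that the statement itself must change.

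**Proposition 1 (A Correction is Necessary).** *Let $P=\mathcal N(0,1)$ and $k_0(x,x')=xx'$, which is (1) with $k\equiv1$. Take $\gamma=1/4$ and $x_1=1$. There are a function $V$ and a reversible, $V$-uniformly ergodic kernel $T$ with the following property. Under `LAST`, with $m_j=\lceil n^{1/3}\rceil$ for all $j$, the right side of (3) tends to $0$ as $n\to\infty$ for any fixed $C$, while $\mathbb E[D_n^2]\to\infty$.*

This chain is artificial, and misbehaves only on a $P$-null set. For the Metropolis-adjusted Langevin algorithm (MALA), the correction costs little. From a state $x$, MALA with step size $h$ either stays at $x$ or moves to $x+\frac h2b(x)+\sqrt h\,\xi$, where $\xi\sim\mathcal N(0,I)$. The following is proved in Appendix A.5.

**Theorem 3 (Convergence with MALA).** *Let $k_0$ be given by (1), with $k$ and the derivatives appearing there bounded. Suppose that $b$ is $L$-Lipschitz and that $\langle b(x),x\rangle\le a-\kappa\|x\|_2^2$ for some $a,\kappa>0$. Let $T$ be MALA with $h<2\kappa/L^2$, and suppose that (2) holds for $V(x)=1+\|x\|_2$. Then, for every index rule and with $N:=\sum_jm_j$,*

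$$
\mathbb E[D_n^2]\le\frac Cn+\frac{C(\log N)^{5/4}}{n}\sum_{j=2}^n\rho^{m_j/2}.
$$

The targets in Theorem 3 of Chen et al. (2019) satisfy these conditions on $b$, and that theorem gives sufficient conditions for the ergodicity assumed here.

Take $m_j=m$ and a sufficiently large constant $K'$. Theorem 3 gives $\mathbb E[D_n^2]\le C/(n\wedge m)$ when $m\ge K'\log\log n$, and $\mathbb E[D_n^2]\le C/n$ when $m\ge K'\log n$. The published bound needs $m$ of order $n$ to reach $\log(n)/n$.

## 5 Conclusion

The convergence of SP-MCMC follows from the identity (4), a maximal coupling and the triangle inequality. The argument also identifies the dependence on starting points that the published statement omits. We have not determined whether the printed MALA bound holds for `LAST`, `RAND` and `INFL` when $m$ is of smaller order than $\log\log n$. Since the proof uses only two states of each chain, it does not measure the further gain from optimising over the whole path.

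## A Supplementary Material

### A.1 Proof of Theorem 1

Since $y_j$ is a candidate, $\|f_j\|\le\|f_{j-1}+k_0(y_j,\cdot)\|$. By (4), $\mathbb E\|f_j\|^2\le\mathbb E\|f_{j-1}\|^2+\sigma^2$. Sum over $j=2,\dots,n$ and divide by $n^2$. ∎

### A.2 Proof of Theorem 2

**Part (a).** Condition on the history $\mathcal F_j$ up to and including the choice of $y_j$, and put $F(x):=\|f_{j-1}+k_0(x,\cdot)\|$. The first and last states of the chain are candidates, so

$$
\|f_j\|\le F(y_j)\wedge F(Y_{j,m_j}).
$$

Take a maximal coupling of $Y\sim T^{m_j-1}(y_j,\cdot)$ and $Z\sim P$, so that $\mathbb P(Y\ne Z)\le\varepsilon_j$. Then

$$
F(y_j)\wedge F(Y)\le F(Z)+\big(r(y_j)+r(Z)\big)\,\mathbb I[Y\ne Z].
$$

This is immediate if $Y=Z$. Otherwise it follows from the triangle inequality $F(y_j)\le F(Z)+r(y_j)+r(Z)$.

By (4), the first term on the right has $L^2$ norm $(\|f_{j-1}\|^2+\sigma^2)^{1/2}$. By Cauchy–Schwarz, the second has $L^2$ norm at most $(r(y_j)+\tau)\varepsilon_j^{1/4}$. We also have $\|f_j\|\le F(y_j)\le\|f_{j-1}\|+r(y_j)$. Taking the better of the two bounds gives

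$$
\mathbb E\big[\|f_j\|^2\mid\mathcal F_j\big]^{1/2}\le\big(\|f_{j-1}\|^2+\sigma^2\big)^{1/2}+e_j.
$$

Let $u_j:=\mathbb E[\|f_j\|^2]^{1/2}$. Taking $L^2$ norms over the history yields

$$
u_j\le(u_{j-1}^2+\sigma^2)^{1/2}+\mathbb E[e_j^2]^{1/2}. \tag{7}
$$

The map $t\mapsto(t^2+\sigma^2)^{1/2}$ is increasing and 1-Lipschitz on $[0,\infty)$. Induction therefore gives

$$
u_n\le\big(r(x_1)^2+(n-1)\sigma^2\big)^{1/2}+\sum_{j=2}^n\mathbb E[e_j^2]^{1/2},
$$

which is (5).

**Part (b).** It remains to express (5) in terms of $S_j$ and $V_\pm$. The exponential moment implies $\tau<\infty$. Squaring (5) and using Cauchy–Schwarz,

$$
\mathbb E[D_n^2]\le\frac Cn+\frac2n\sum_{j=2}^n\mathbb E[e_j^2]. \tag{8}
$$

Since $S_j^2\ge2\log(2)/\gamma$, the term $C/n$ is covered by (6).

To bound $e_j^2$, drop the index $j$ and write $V_\pm=V_\pm(S)$. Fix $x_0$ with $r(x_0)>0$; if there is none, then $D_n=0$. Put $n_0:=\exp(\gamma r(x_0)^2/2)$, so that $r(x_0)\le S$ exactly when $n\wedge m\ge n_0$.

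- *Suppose $r(y)>S$.* Then $\tau\le Cr(y)$, so $e^2\le Cr(y)^2\varepsilon^{1/2}$. This gives the term $\Delta_j$.

- *Suppose $r(y)\le S$ and $n\wedge m\ge n_0$.* Multiply the first bound defining $e$ by the fourth power of the second. Since $r(y)V(y)\le V_+$ and $S^2\le2\log(m)/\gamma$,
$$
e^5\le r(y)\,\varepsilon\,(S+\tau)^4\le RV_+\rho^{m-1}(S+\tau)^4\le CV_+m^{-5/2}.
$$
Moreover $V_+\ge r(x_0)$ and $V_-\ge r(x_0)/V(x_0)$. Hence $e^2\le CV_+^{2/5}/m\le CV_+V_-/m$.

- *Suppose $r(y)\le S$ and $n\wedge m<n_0$.* Then
$$
e^2\le r(y)^2\le S^2\wedge V_+V_-\le n_0\left(\frac{S^2}{n}+\frac{V_+V_-}{m}\right).
$$

Substituting these bounds in (8) proves (6). ∎

**Remark 1 (Chains of length one).** If $j\ge2$ and $m_j=1$, then $\Delta_j=\mathbb E[r(y_j)^2]$, and (7) can be replaced by $u_j\le u_{j-1}+\Delta_j^{1/2}$. The term $\sigma^2$ then arises only at iterations with $S_j^2\ge2\log(2)/\gamma$. So (6) holds for all $n$ and $(m_j)$ on setting $\Delta_1:=r(x_1)^2/n$.

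### A.3 Proof of Corollary 1

In case 1, $\Delta_j=0$.

In case 2, take $x_0$ and $n_0$ as in Appendix A.2. Then $\Delta_j\le M(R\rho^{m_j-1})^{1/2}\le C/m_j$, while $V_+(S_j)V_-(S_j)\ge r(x_0)^2$.

In case 3, crude growth bounds suffice. Since $y_j$ is both a candidate and an earlier point,

$$
r(x_j)\le\|f_j\|+\|f_{j-1}\|\le2\|f_{j-1}\|+r(y_j)\le3\sum_{i<j}r(x_i).
$$

Hence $r(y_j)\le4^jr(x_1)$.

Next let $U_j:=\sum_{i\le j}\mathbb E[V(x_i)]$ and $\alpha:=1+R/(1-\rho)$. We have $V(x_j)\le\sum_lV(Y_{j,l})$ and $\mathbb E[V(y_j)]\le U_{j-1}$. Applying (2) with $g=V$ gives

$$
U_j\le\alpha U_{j-1}+m_j\int V\,\mathrm dP.
$$

As $(m_j)$ is non-decreasing, $U_j\le Cm_j\alpha^j$. By Jensen's inequality,

$$
\mathbb E[e_j^2]\le C\,16^j\big(m_j\alpha^j\rho^{m_j}\big)^{1/2}\le C\big(16\sqrt\alpha\big)^j\rho^{m_j/4}.
$$

Choose $K$ with $16\sqrt\alpha\,\rho^{K/4}\le1/2$. Then $\mathbb E[e_j^2]\le C2^{-j}$, and (8) gives $\mathbb E[D_n^2]\le C/n$. This implies (3), because $S_j^2\ge2\log(2)/\gamma$. ∎

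### A.4 Proof of Proposition 1

**The chain.** For integers $q\ge0$, let $z_q:=(-3/2)^q$. Choose distinct points $w_{q,i}>2|z_q|$, for $0\le i\le q$, none of which belongs to $\{z_0,z_1,\dots\}$. Define $T$ as follows:

- From $z_q$, move to $z_{q+1}$ or to $w_{q,q}$, each with probability $1/2$.
- From $w_{q,i}$ with $i\ge1$, move to $w_{q,i-1}$.
- From every other state, make a fresh draw from $P$.

Since $T(x,\cdot)=P$ for $P$-almost every $x$, the kernel is $P$-invariant and reversible.

Put $V(z_q):=4(3/2)^q$, $V(w_{q,i}):=(3/2)^i$ and $V:=1$ elsewhere. Let $Q$ be the sub-Markov kernel consisting of the first two kinds of move. Then $QV\le\frac78V$, and

$$
T^l(y,\cdot)-P=Q^l(y,\cdot)-Q^l(y,\mathbb R)\,P.
$$

As $\int V\,\mathrm dP=1$, (2) holds with $R=2$ and $\rho=7/8$. Also $\mathbb E[e^{Z^2/4}]<\infty$.

**The right side of (3).** Here $r(x)=|x|$ and $V(x)\le1+4|x|$, so $V_+(s)V_-(s)\le s^2(1+4s)$. With $m=\lceil n^{1/3}\rceil$, the right side of (3) is $O((\log m)^{3/2}/m)$, which tends to zero.

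**The left side of (3).** We have $z_0+\dots+z_q=t_qz_q$, where $t_0=1$ and $t_{q+1}=1-\frac23t_q$. Thus $t_q\in[\frac13,1]$ for all $q$.

Suppose the points selected so far are $z_0,\dots,z_q$. The next chain starts at $z_q$, and the algorithm minimises $|t_qz_q+x|$ along it. This objective is

- at most $\frac76|z_q|$ at $x=z_{q+1}$;
- at least $\frac43|z_q|$ at $x=z_q$;
- at least $\frac54|z_q|$ whenever $|x|\ge\frac94|z_q|$.

Every state visited after $z_{q+1}$ and before a fresh draw has modulus at least $\frac94|z_q|$. Hence $z_{q+1}$ is selected if the first move is to $z_{q+1}$ and the chain makes no fresh draw.

This event always has probability at least $2^{-m}$, because the chain may keep moving along $z_{q+1},z_{q+2},\dots$. For $q\ge m$ it has probability $1/2$, because at least $q+2$ moves precede any fresh draw from $z_{q+1}$.

With probability at least $2^{-m^2-n}$, the output is therefore $z_0,\dots,z_{n-1}$. In that event $D_n\ge(3/2)^{n-1}/(3n)$. Consequently

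$$
\mathbb E[D_n^2]\ge\frac{4}{81n^2}\,2^{-m^2}\Big(\frac98\Big)^n\longrightarrow\infty.
$$

The same estimates hold if each chain makes $m$ moves and its initial state is not a candidate. ∎

### A.5 Proof of Theorem 3

By (1) and the Lipschitz condition, $r\le CV$. For a unit vector $v$ and $t\ge1$, we have $\frac{\mathrm d}{\mathrm dt}\log p(tv)\le a-\kappa t$. So $P$ has sub-Gaussian tails and $\tau<\infty$. Thus (8), which uses only Theorem 2(a), applies, and

$$
e_j^2\le C\rho^{m_j/2}V(y_j)^{5/2}.
$$

The conditions on $b$ give

$$
\big\|x+\tfrac h2b(x)\big\|_2^2\le\big(1-h\kappa+\tfrac12h^2L^2\big)\|x\|_2^2+C.
$$

Hence $\|x+\frac h2b(x)\|_2\le\lambda\|x\|_2+c$ for some $\lambda\in(0,1)$ and $c<\infty$.

Let $G$ be the largest norm among the at most $N$ Gaussian vectors $\xi$ used in the run. Consider the ball centred at the origin with radius

$$
\max\Big\{\|x_1\|_2,\ \frac{c+\sqrt h\,G}{1-\lambda}\Big\}.
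$$

No MALA step leaves this ball, whether it is accepted or rejected, and neither does a restart from an earlier point. Therefore $V(y_j)\le C(1+G)$ for all $j$.

A union bound over coordinates gives $\mathbb P(G>t)\le2dNe^{-t^2/(2d)}$. Integrating yields $\mathbb E[(1+G)^{5/2}]\le C(\log N)^{5/4}$ for $N\ge2$. Substitution in (8) completes the proof. ∎
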